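# Does Sharpness-Aware Minimization Owe Its Generalization to Its Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is derived as a cheap approximation to minimizing the worst training loss in a ball around the weights, and its success is usually credited to that objective. We prove that, in the two-layer convolutional ReLU model of Chen et al. (2023), the credit belongs to the approximation. In the weak-signal regime, SAM reaches the Bayes error. Exact descent on the SAM objective, with the same initialization, batches, step size and radius, keeps a constant excess error for an exponentially long time. Better optimization does not help. For wide networks, every network that generalizes is strictly dominated by one that ignores the signal: the second network has a smaller norm and a smaller sharpness-aware loss, on every batch and at every radius. Hence every minimizer of the regularized SAM objective fails, for all hyperparameters, on training sets where the SAM algorithm succeeds.

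## 1 Introduction

The name *Sharpness-Aware Minimization* (Foret et al., 2021) refers to two things. One is an objective: the largest training loss within distance $\tau$ of the weights. The other is an algorithm, which replaces the inner maximization by one normalized gradient step. The usual explanation of SAM is that the objective favors solutions that generalize, and that the algorithm approximates it well enough.

For smooth losses and small radii, full-batch SAM does reduce the same curvature as its objective (Wen et al., 2023a). Experiments raise doubts, however. More accurate inner maximization rarely improves test accuracy (Andriushchenko and Flammarion, 2022; Kim et al., 2023), and Tiwary and Aananth (2024) suggest that the benefit lies in the approximation itself. Wen et al. (2023b) observe that SAM can generalize when some flattest interpolants do not, and ask for another explanation. To our knowledge, no theorem shows SAM succeeding where exact minimization of its worst-case objective fails.

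The model of Chen et al. (2023) is a natural place to settle this. Each input has a signal patch $\pm\mu\in\mathbb R^d$ and Gaussian noise patches. They show that SGD needs $\|\mu\|$ of order $d^{1/4}$, whereas a phase of SAM followed by SGD needs only $\|\mu\|=\tilde\Omega(1)$. In their proof, the ascent step pushes neurons that respond to noise far past the kink of the ReLU. A worst-case perturbation has no reason to do this, since the loss stops increasing at the kink. We show that this difference decides whether the network generalizes.

**Theorem 1.1** (Informal statement of Theorems 3.2, 4.1 and 5.1). *Take unit noise level, $n=\tilde\Theta(1)$ examples, a signal with $\tilde\Omega(1)\le\|\mu\|\le\tilde O(d^{1/4})$, and width a large constant multiple of $\|\mu\|^2$. Let $p$ be the label noise rate. With high probability:*

1. ***For SAM**, every radius in a nonempty range gives test error at most $p+\epsilon$.*
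2. ***For exact descent on the SAM objective**, the same hyperparameters give test error at least $p+0.2$ at every iteration, even if training runs $\exp(\tilde\Omega(\sqrt d))$ times longer.*
3. ***For minimizers of the SAM objective**, every radius, batch size and positive weight decay gives test error at least $p+0.2$.*

The paper makes three contributions.

- We analyze descent on the exact nonsmooth min-max objective. It fails below the same signal threshold as SGD, and early stopping does not rescue it.
- We prove a domination theorem that involves no algorithm. Training loss, sharpness-aware loss at any radius, and weight norm all rank a signal-blind network strictly above any given network that generalizes.
- We show that SAM succeeds under the same conditions, which completes the separation. This step uses the deactivation mechanism of Chen et al. (2023). The two negative results are the main new content.

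**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $[n]=\{1,\dots,n\}$, and $\sigma(z)=\max\{z,0\}$. The symbol $\partial$ denotes the Clarke subdifferential. Tildes in asymptotic notation hide logarithmic factors.

## 2 Preliminaries

### 2.1 Data Distribution

We use the distribution and network of Chen et al. (2023).

**Definition 2.1.** Fix $\mu\in\mathbb R^d$. The true label $\hat y$ is uniform on $\{\pm1\}$. The observed label $y$ equals $-\hat y$ with probability $p$, and equals $\hat y$ otherwise. The input $x$ has $P\ge2$ patches. One is $\hat y\mu$, and the others are copies of one independent $\mathcal N(0,\sigma_p^2I)$ vector.

The network below is positively homogeneous in each patch. We therefore merge the noise patches into a single vector $\xi\sim\mathcal N(0,s^2I)$, where $s=(P-1)\sigma_p$. Put
$$\beta=\|\mu\|/s,\qquad D=s\sqrt d .$$

### 2.2 Neural Network and Training Loss

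The weights $W$ consist of filters $w_{j,r}\in\mathbb R^d$, with $j\in\{\pm1\}$ and $r\in[m]$. The output is
$$f(W,x)=\phi_W(\hat y\mu)+\phi_W(\xi),\qquad \phi_W(z)=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},z\rangle).$$
Draw $n$ independent examples and let $\ell(z)=\log(1+e^{-z})$. For a nonempty batch $I\subseteq[n]$, the loss and the **sharpness-aware loss** are
$$L_I(W)=\frac1{|I|}\sum_{i\in I}\ell(y_if(W,x_i)),\qquad \Phi_{I,\tau}(W)=\max_{\|E\|\le\tau}L_I(W+E).\tag{2.1}$$
The test error is $L^{0\text{-}1}(W)=\mathbb P(yf(W,x)\le0)$. The Bayes error is $p$.

### 2.3 Training Algorithms

Both algorithms start from i.i.d. $\mathcal N(0,\sigma_0^2)$ weights and use batches $I_t$ of size $B$. The index $t$ counts iterations. As in Chen et al. (2023), $\nabla L_I$ is computed with $\sigma'(0)=1$.

**SAM.** Each epoch partitions the data arbitrarily into $H=n/B$ batches. With weight decay $\lambda\ge0$,
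$$W^{(t+1)}=(1-\eta\lambda)W^{(t)}-\eta\nabla L_{I_t}(W^{(t)}+\hat E),\qquad \hat E=\tau\frac{\nabla L_{I_t}(W^{(t)})}{\|\nabla L_{I_t}(W^{(t)})\|}.$$
We set $\hat E=0$ if the gradient vanishes.

**Exact descent.** For a nonsmooth loss, the approximation can be removed in more than one way. The following definition covers the two standard ones.

**Definition 2.2.** A *basic direction* at $W$, for batch $I$ and radius $\tau$, is either $g=0$ or a $g$ of one of the following types:

- **(i)** $g\in\partial L_I(W+E)$, where $E=\theta g$ for some $\theta\ge0$, and $\|E\|\le\tau$.
- **(ii)** $g=\nabla L_I(W+E)$, where $E$ has least norm among the maximizers in (2.1).

An *exact direction* is a convex combination of basic directions. *Exact descent* is any iteration $W^{(t+1)}=W^{(t)}-\eta g^{(t)}$ in which $g^{(t)}$ is an exact direction at $W^{(t)}$ for $I_t$.

Every Clarke subgradient of $\Phi_{I,\tau}$ is an exact direction (Lemma A.3), so the subgradient method on the SAM objective is covered. Type (ii) is SAM with $\hat E$ replaced by a true maximizer. Type (i) with $\theta=0$ is SGD.

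## 3 Result for Exact Descent

Fix $\delta,\epsilon\in(0,0.1)$ and let $\iota=\log(dmn/(\delta\epsilon))$.

**Condition 3.1.** For a sufficiently large absolute constant $C$:

1. The signal satisfies $\beta\ge C^2\iota^2$.
2. The dimension satisfies $d\ge Cn\beta^2(\beta^2+n)$.
3. The width and sample size satisfy $m,n\ge C\iota$.
4. The label noise satisfies $p\le1/C$.
5. The initialization and step size satisfy $\sigma_0=1/(CD\sqrt\iota)$ and $0<\eta\le\sigma_0Bm/D$.

Up to a constant, $d\ge Cn\beta^4$ is the threshold for harmful overfitting of SGD in Chen et al. (2023, Theorem 3.2). When $\beta^2\ge n$, item 2 asks for nothing more. Define
$$\tau_-=C\sigma_0\sqrt{Bm\iota},\qquad \tau_+=\frac{\sigma_0\sqrt d}{Cn\beta\iota},\qquad T_0=\frac{m}{\eta\|\mu\|^2},\qquad T^*=T_0\exp\Big(\frac{\sqrt d}{16C^2n\iota}\Big).$$
Section 5 shows that SAM succeeds within $T_0$ iterations for every radius in $[\tau_-,\tau_+]$. All three main theorems hold on one common event.

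**Theorem 3.2** (Exact descent fails). *Under Condition 3.1, the following holds with probability at least $1-\delta$. For every sequence of batches of size $B$, every sequence of radii in $[0,\tau_+]$, and every choice of exact directions,*
$$L^{0\text{-}1}(W^{(t)})\ge p+0.2\qquad\text{for all }0\le t\le T^*.$$

A filter has initial norm about $\sigma_0\sqrt d$. For polylogarithmic $n$ and $\beta$, the theorem therefore covers all radii up to that norm divided by a polylogarithmic factor. It also covers an exact phase followed by an SGD phase, which is the exact counterpart of the schedule in Chen et al. (2023).

### 3.1 Analysis of Exact Descent

We describe the idea here and give the proof in Appendix B.

Consider a neuron of the same class as example $i$, with a small positive activation $a$ on the noise $\xi_i$. SAM lowers this activation by much more than $a$. The neuron lands on the flat side of the ReLU and learns nothing about $\xi_i$.

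An exact perturbation lowers the activation by $a$ and stops at the kink. The gradient of $\Phi_{I,\tau}$ is parallel to the perturbation, so descent then raises the activation at a rate proportional to $a$. The activation grows geometrically until the perturbation can no longer remove it.

**Lemma 3.3** (Informal statement of Lemmas B.1 and B.2). *For each example in the batch, a basic direction either memorizes its noise at a constant fraction of the largest possible rate, or multiplies many of its noise activations. For each example, steps of the second kind have total length $O(\tau_+\iota)$.*

Steps of the first kind learn signal and noise in the same proportion as SGD. Steps of the second kind are too short in total to lift the signal above the random initialization.

## 4 Result for Minimizers

One might hope that a larger radius or a better optimizer would recover the benefit. The next theorem shows that the objective itself prefers the wrong networks.

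**Theorem 4.1** (Every generalizing network is dominated). *Suppose items 1–4 of Condition 3.1 hold and $m\ge C\beta^2$. With probability at least $1-\delta$ over the training set, for every $W$ with $L^{0\text{-}1}(W)<p+0.2$ there is a $W'$ such that:*

1. *Every filter of $W'$ is orthogonal to $\mu$. In particular, $L^{0\text{-}1}(W')\ge1/2$.*
2. *$\|W'\|<\|W\|$.*
3. *$\Phi_{I,\tau}(W')<\Phi_{I,\tau}(W)$ for every nonempty $I\subseteq[n]$ and every $\tau\ge0$.*

A single $W'$ works for all batches and radii. The case $\tau=0$ is the ordinary loss, and the case $|I|=1$ is the per-example objective.

**Corollary 4.2.** *On the same event:*

1. *For every $\tau\ge0$, every $\lambda>0$ and every distribution of batches, each global minimizer of*
$$\mathbb E_I\,\Phi_{I,\tau}(W)+\tfrac\lambda2\|W\|^2\tag{4.1}$$
*has test error at least $p+0.2$. The same holds if the penalty is replaced by a constraint $\|W\|\le R$.*
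2. *Let $\Psi(W)$ be a nondecreasing function of $\|W\|$ and the values $\Phi_{I,\tau}(W)$. If $L^{0\text{-}1}\le\Psi$ for all networks, then $\Psi(W)\ge1/2$ whenever $L^{0\text{-}1}(W)<p+0.2$.*

*Proof.* If $L^{0\text{-}1}(W)<p+0.2$, then $W'$ is feasible whenever $W$ is, and has a smaller objective value. Also $\Psi(W)\ge\Psi(W')\ge L^{0\text{-}1}(W')\ge1/2$. ∎

SAM was motivated by a bound of the form "sharpness-aware loss plus an increasing function of the norm". Here no uniform bound of that form can certify that the output of SAM beats random guessing.

### 4.1 Trading Signal for Memorization

The proof is in Appendix C. We delete the signal component of $W$ and spend the freed squared norm on the training noise. Each correctly signed noise activation $h$ becomes $\sqrt{h^2+Q}$, for a suitable $Q$ depending on the example. Noise patches are much longer than the signal patch, so this raises every training margin.

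The difficulty is that a perturbation can erase the added activations. Doing so, however, uses up part of its budget. Against the original network, the same budget can switch on neurons of the wrong class, and the resulting damage exceeds the margin that the signal provides. This converts a worst-case perturbation of $W'$ into a more harmful perturbation of $W$.

## 5 Result for SAM

**Theorem 5.1** (SAM succeeds). *Under Condition 3.1, the following holds with probability at least $1-\delta$, for every $\tau\in[\tau_-,\tau_+]$.*

1. *With $\lambda=0$, SAM satisfies $L^{0\text{-}1}(W^{(t)})\le p+\epsilon$ for $T_0/2\le t\le T_0$.*
2. *With $\lambda=\|\mu\|^2/m$, SAM satisfies $L^{0\text{-}1}(W^{(t)})\le p+\epsilon$ for all $t\ge T_0/2$.*

The interval is nonempty when $d\ge C^4Bmn^2\beta^2\iota^3$, which includes the setting of Theorem 1.1.

Part 1 and Theorem 3.2 compare two runs that differ only in how they treat the inner problem. Part 2 and Corollary 4.2 compare an algorithm with the objective (4.1) that it was designed to minimize. For the same $\tau$, $B$ and $\lambda$, SAM stays within $\epsilon$ of the Bayes error forever, and every minimizer has excess error at least $0.2$.

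The gap can also be stated in terms of sample size. Take $\beta$ polylogarithmic and $m=\lceil C\beta^2\rceil$. Then $\tilde O(1)$ examples suffice for SAM, while the minimizers still fail with $\tilde\Omega(\sqrt d)$ examples.

### 5.1 Noise Memorization Prevention

Linearizing the inner problem makes two errors. The ascent step overshoots the kink of an active correct-class neuron, which is Lemma 4.3 of Chen et al. (2023). It also overlooks inactive wrong-class neurons, because their gradient is zero. Together these errors keep every noise coefficient at the scale of the initialization while the signal grows. Appendix D proves this under our conditions.

## 6 Related Work

**SAM and its objective.** Si and Yun (2023) show that SAM with a constant radius need not converge to optima. Park et al. (2025) show that it can stall where the perturbed gradient vanishes. Chen and Zhou (2026) seek more faithful approximations of the inner maximum. In our setting, the departure from the objective is what produces generalization. Baek et al. (2024) trace the robustness of SAM to label noise to the perturbed network Jacobian, which is consistent with the mechanism here. Sun and Lin (2026) bound the generalization error of SAM on wide shallow networks.

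**Flatness and generalization.** Wen et al. (2023b) and Harwani (2026) construct memorizing and generalizing interpolants with equal Hessian trace. The closest negative results are those of Schliserman et al. (2025). They design smooth convex problems on which some minimizer of the sharpness-aware loss overfits, and problems on which exact descent or SAM overfits. Our results concern every minimizer in an existing neural network model, and SAM provably succeeds on the same data. Part 2 of Corollary 4.2 is in the spirit of Nagarajan and Kolter (2019).

**Benign overfitting in neural networks.** We use the signal-noise decomposition of Cao et al. (2022). Tracking the initially active neurons, and comparing $\xi$ with $-\xi$ to bound the test error from below, follow Kou et al. (2023). Chen et al. (2023) extended this framework to minibatches and SAM, but did not analyze the min-max objective.

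## 7 Conclusion

In the model of Chen et al. (2023), the advantage of SAM over SGD comes from its one-step approximation. Following the gradient of its objective removes the advantage, and so does minimizing that objective globally.

The results concern one data model and a fixed second layer. Theorem 3.2 does not cover radii above $\tau_+$ or ascent with finitely many steps. Theorem 4.1 concerns worst-case perturbations and makes no claim about average-case or Hessian-based flatness. Whether the separation persists in deep networks remains open.

## A Preliminary Lemmas

All numerical inequalities below hold once $C$ is large enough. Put
$$\kappa_0=4\sqrt{\iota/d},\qquad \kappa=20\sqrt{n/d},\qquad \nu=2\beta/\sqrt d.$$
Condition 3.1 gives
$$\sqrt d\ge\sqrt C\,n\beta\ge C^{5/2}n\iota^2,\quad n\nu\le\frac2{\sqrt C},\quad \beta\sqrt n\,(\kappa+\nu)\le\frac{22}{\sqrt C},\quad 2\kappa\tau_+\le\frac{\sigma_0}{100}.\tag{A.1}$$

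Let $u_0=\mu/\|\mu\|$ and $u_i=y_i\xi_i/\|\xi_i\|$, and let $G$ be the Gram matrix of $u_0,\dots,u_n$. The *coordinates* of $W$ are
$$h_{j,r,i}(W)=j\langle w_{j,r},u_i\rangle,\qquad 0\le i\le n.$$
For $i\ge1$, write $a_{r,i}=h_{y_i,r,i}$ and $b_{r,i}=h_{-y_i,r,i}$. A correct-class neuron is active on $\xi_i$ when $a_{r,i}>0$, and a wrong-class neuron is active when $b_{r,i}<0$. Finally, let $v(W)=\sum_{j,r}jw_{j,r}$. A superscript $(t)$ means evaluation at $W^{(t)}$.

**Lemma A.1.** *With probability at least $1-\delta$:*

1. *$D/2\le\|\xi_i\|\le2D$ for all $i$, $|G_{ik}|\le\kappa_0$ for $i\ne k$, and $\|G-I\|_{\rm op}\le\kappa$.*
2. *$|h^{(0)}_{j,r,i}|\le2\sigma_0\sqrt\iota$ and $\|w^{(0)}_{j,r}\|\le2\sigma_0\sqrt d$ for all indices.*
3. *The sets $\mathcal S_i=\{r:a^{(0)}_{r,i}\ge\sigma_0\}$ and $\mathcal T_j=\{r:h^{(0)}_{j,r,0}\ge\sigma_0\}$ all have size at least $m/8$.*
4. *$\|v^{(0)}\|\le2\sigma_0\sqrt{md}$ and $|\langle v^{(0)},u_0\rangle|\le3\sigma_0\sqrt{m\iota}$. The part of $v^{(0)}$ orthogonal to $u_0,\dots,u_n$ has norm at least $\sigma_0\sqrt{md}$.*
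5. *Each class has at least $0.4n$ correctly labeled examples, and at most $0.01n$ labels are flipped.*

*Proof.* The singular values of a $d\times n$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt n+t)$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $t=\sqrt n$. This bounds the norms $\|\xi_i\|$ and puts the noise block of $G$ within $9\sqrt{n/d}$ of the identity. Gaussian norm concentration gives $\sum_i\langle\xi_i,u_0\rangle^2\le4ns^2$, so the remaining row and column add at most $4\sqrt{n/d}$. The entrywise bound follows from the spherical tail bound $2e^{-d\kappa_0^2/2}$.

Given the data, each $h^{(0)}_{j,r,i}$ is $\mathcal N(0,\sigma_0^2)$, and $v^{(0)}\sim\mathcal N(0,2m\sigma_0^2I)$. Items 2 and 4 follow from Gaussian tail and norm bounds. Items 3 and 5 follow from Hoeffding's inequality, using $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. A union bound finishes the proof. ∎

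We work on this event from now on. Appendix C uses only item 1.

**Geometry.** Every $w$ satisfies $\sum_i\langle w,u_i\rangle^2\le2\|w\|^2$. If $w=\sum_{i=0}^nc_iu_i$, then
$$\|w\|/\sqrt2\le\|c\|\le\sqrt2\|w\|,\qquad |\langle w,u_i\rangle-c_i|\le2\kappa\|w\|.\tag{A.2}$$
Since $G$ is invertible, we can prescribe the coordinates of a filter freely while keeping its component orthogonal to all the $u_i$. This is what we mean by *changing coordinates*. The component in the span has squared norm $h^\top G^{-1}h$, and $\|G^{-1}-I\|_{\rm op}\le2\kappa$. Changing the coordinates from $h$ to $h'$ therefore gives
$$\|w'\|^2-\|w\|^2\le\|h'\|^2-\|h\|^2+2\kappa\|h'-h\|\,\|h'+h\|.\tag{A.3}$$
By Cauchy–Schwarz, the same inequality holds for whole weight arrays.

**Margins.** The normalized margin $q_i(W)=m\,y_if(W,x_i)/\|\xi_i\|$ equals
$$q_i=\sum_r\sigma(a_{r,i})-\sum_r\sigma(-b_{r,i})+\frac{\|\mu\|}{\|\xi_i\|}\sum_{j,r}jy_i\,\sigma(j\hat y_ih_{j,r,0}).\tag{A.4}$$
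It is nondecreasing and 1-Lipschitz in each $h_{j,r,i}$, and $\nu$-Lipschitz in each $h_{j,r,0}$. Consequently,
$$|q_i(U)-q_i(U')|\le2\sqrt m\,\|U-U'\|,\qquad \sum_i|q_i(U)-q_i(U')|\le3\sqrt{mn}\,\|U-U'\|.\tag{A.5}$$

**Gradients.** Let $|I|=B$, and let $g\in\partial L_I(U)$ or $g=\nabla L_I(U)$. Write $\ell_i'=\ell'(y_if(U,x_i))$. The chain rule gives $-jg_{j,r}=\sum_{i=0}^nc_{j,r,i}u_i$, where $c_{j,r,i}=0$ for $i\in[n]\setminus I$ and
$$c_{j,r,i}=\omega_i\chi_{j,r,i}\ \ (i\in I),\qquad \omega_i=\frac{|\ell_i'|\,\|\xi_i\|}{Bm},\qquad c_{j,r,0}=\frac{\|\mu\|}{Bm}\sum_{i\in I}|\ell_i'|\,y_i\hat y_i\,\chi'_{j,r,i}.\tag{A.6}$$
The *gates* $\chi,\chi'\in[0,1]$ belong to the noise and signal patches, respectively. A gate equals 1 if its preactivation at $U$ is positive, and 0 if it is negative. We have
$$\eta\omega_i\le2\sigma_0,\qquad |c_{j,r,0}|\le\min\Big\{\nu\sum_{i\in I}\omega_i,\ \|\mu\|/m\Big\}.$$

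Both algorithms thus admit the decomposition
$$jw_{j,r}^{(t)}=\pi_t\,jw^{(0)}_{j,r}+\gamma^{(t)}_{j,r}u_0+\sum_{i=1}^n\rho^{(t)}_{j,r,i}u_i,\qquad \pi_t=(1-\eta\lambda)^t,\quad\rho^{(t)}_{j,r,i}\ge0.$$
The coefficients start at zero. Each step multiplies them by $1-\eta\lambda$ and adds $\eta c_{j,r,0}$ or $\eta c_{j,r,i}$. For each filter, omitting the indices $j,r$,
$$|h_0^{(t)}-\pi_th_0^{(0)}-\gamma^{(t)}|,\ \ |h_i^{(t)}-\pi_th_i^{(0)}-\rho_i^{(t)}|\ \le\ \kappa_0\Big(|\gamma^{(t)}|+\sum_k\rho_k^{(t)}\Big).\tag{A.7}$$

**Lemma A.2.** *If $v=v(W)$ satisfies $\beta\langle v,u_0\rangle\le\|v\|/10$, then $L^{0\text{-}1}(W)\ge p+0.2$.*

*Proof.* Since $\sigma(z)-\sigma(-z)=z$, we have $\phi_W(z)-\phi_W(-z)=\langle v,z\rangle/m$. Call $\xi$ *safe* if both true labels are classified correctly with this noise, that is,
$$-\phi_W(\mu)<\phi_W(\xi)<-\phi_W(-\mu).$$
If $\xi$ and $-\xi$ are both safe, then $|\langle v,\xi\rangle|<\langle v,\mu\rangle\le s\|v\|/10$. This has probability at most $0.08$. By symmetry, $\xi$ is unsafe with probability at least $0.46$, so $\mathbb P(\hat yf\le0)\ge0.23$. Hence $L^{0\text{-}1}(W)\ge p+0.23(1-2p)\ge p+0.2$. ∎

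**Lemma A.3.** *Every element of $\partial\Phi_{I,\tau}(W)$ is an exact direction.*

*Proof.* For $\tau=0$, take $\theta=0$ in type (i). Let $\tau>0$. The function $\Phi=\Phi_{I,\tau}$ is Lipschitz. Suppose first that it is differentiable at $W$ with gradient $g\ne0$, and let $E$ be a maximizer. Then
$$L_I(W+E+V)\le\Phi(W+V)=L_I(W+E)+\langle g,V\rangle+o(\|V\|).$$
So $g$ is a Fréchet supergradient of $L_I$ at $W+E$, and therefore $g\in\partial L_I(W+E)$. Moreover, $W$ minimizes $\Phi$ over the ball of radius $\tau$ centered at $W+E$. The optimality condition for this problem is $E=\tau g/\|g\|$. Thus $g$ has type (i).

In general, $\partial\Phi(W)$ is the convex hull of the limits of gradients at points converging to $W$ (Clarke, 1983, Theorem 2.5.1). Each nonzero limit has type (i), because $\partial L_I$ has a closed graph. ∎

## B Proofs for Exact Descent

Here $\lambda=0$. Let $M_i^{(t)}=\frac1m\sum_r\rho^{(t)}_{y_i,r,i}$ and $\bar M=\sigma_0\sqrt d/(Cn\sqrt\iota)$. By Condition 3.1 and (A.1),
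$$\tau_+\iota\le\bar M/C^2,\qquad\sigma_0\sqrt\iota\le\bar M/C,\qquad D\bar M=\frac{\sqrt d}{C^2n\iota}\ge16\log d.\tag{B.1}$$
We will prove by induction that
$$|\gamma_{j,r}^{(t)}|\le n\bar M,\qquad\rho^{(t)}_{j,r,i}\le17\bar M.\tag{B.2}$$
Under (B.2), the error in (A.7) is at most $18n\kappa_0\bar M\le\sigma_0/4$. In particular,
$$a^{(t)}_{r,i}\ge\tfrac34\sigma_0+\rho^{(t)}_{y_i,r,i}\qquad(r\in\mathcal S_i).\tag{B.3}$$

### B.1 Decomposition Coefficient Analysis

For a direction at $W^{(t)}$ with coefficients $c$, define
$$\bar c_i=\frac1m\sum_rc_{y_i,r,i},\qquad \psi_i=\frac{32\tau_+}{m}\sum_{r\in\mathcal S_i}\frac{c_{y_i,r,i}}{\sigma_0+\rho^{(t)}_{y_i,r,i}}\,\mathbf 1\{\rho^{(t)}_{y_i,r,i}\le\tau_+\}.$$

**Lemma B.1.** *If (B.2) holds at time $t$, then every exact direction with radius at most $\tau_+$ satisfies*
$$c_{j,r,i}\le16\bar c_i+2\psi_i,\qquad |c_{j,r,0}|\le\sum_i(16\nu\bar c_i+2\psi_i),\qquad \sum_{j,r}|c_{j,r,0}|\le\sum_i(32m\nu\bar c_i+3\sqrt m\,\psi_i).$$

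*Proof.* The left sides are convex in $g$ and the right sides are linear. It is therefore enough to treat a nonzero basic direction, with perturbation $E$. We claim that for each $i\in I$,
$$\omega_i\le16\bar c_i\qquad\text{or}\qquad\|g\|\le\psi_i.\tag{B.4}$$
The first alternative holds if $\chi_{y_i,r,i}=1$ for at least half of the $r\in\mathcal S_i$.

*Type (i).* Suppose instead that at least $m/16$ indices $r\in\mathcal S_i$ have $\chi_{y_i,r,i}<1$. For each of them, $a_{r,i}(W^{(t)}+E)\le0$. By (B.3), (A.2) and $E=\theta g$,
$$\tfrac34\sigma_0+\rho^{(t)}_{y_i,r,i}\le-a_{r,i}(E)\le\min\{\tau_+,\ \theta c_{y_i,r,i}+2\kappa\tau_+\}.$$
Thus $\rho^{(t)}_{y_i,r,i}\le\tau_+$ and $\theta c_{y_i,r,i}\ge(\sigma_0+\rho^{(t)}_{y_i,r,i})/2$. Since $\theta\|g\|\le\tau_+$,
$$\|g\|\le\frac{2\tau_+c_{y_i,r,i}}{\sigma_0+\rho^{(t)}_{y_i,r,i}}.$$
Summing over these indices gives $\|g\|\le\psi_i$.

*Type (ii).* Suppose $a_{r,i}(W^{(t)}+E)<0$ for some $r\in\mathcal S_i$. Then $a_{r,i}(E)<-3\sigma_0/4$. Raising this one coordinate of $E$ by a small $z>0$ leaves the loss unchanged. By (A.3), it changes $\|E\|^2$ by at most $z(-3\sigma_0/2+6\kappa\tau_++2z)<0$. This contradicts the minimality of $\|E\|$. Since $\sigma'(0)=1$, all these gates equal 1, and the first alternative holds.

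This proves (B.4). The first inequality of the lemma follows because $c_{j,r,i}\le\min\{\omega_i,\sqrt2\|g\|\}$. If the first alternative holds for every $i\in I$, the other two inequalities follow from $|c_{j,r,0}|\le\nu\sum_i\omega_i$. Otherwise they follow from $\sum_{j,r}c_{j,r,0}^2\le2\|g\|^2\le2(\sum_i\psi_i)^2$. ∎

**Lemma B.2.** *For all $t\le T^*$, (B.2) holds, and*
$$\sum_{j,r}|\gamma_{j,r}^{(t)}|\le32m\nu\sum_iM_i^{(t)}+192\sqrt m\,n\tau_+\iota.\tag{B.5}$$

*Proof.* Both claims are clear at time 0. Let $t\le T^*$ and assume (B.2) at all earlier times.

Each increment of a coefficient $\rho$ is at most $2\sigma_0$, and $z\le2\log(1+z)$ on $[0,2]$. The sums of the $\psi_i$ therefore telescope:
$$\eta\sum_{t'<t}\psi_i^{(t')}\le64\tau_+\log\frac{3\sigma_0+\tau_+}{\sigma_0}\le64\tau_+\iota.$$
Summing Lemma B.1 over time gives (B.5), together with
$$\rho^{(t)}_{j,r,i}\le16M_i^{(t)}+128\tau_+\iota,\qquad|\gamma^{(t)}_{j,r}|\le16\nu\sum_iM_i^{(t)}+128n\tau_+\iota.$$
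By (B.1), the induction closes once we show that $M_i^{(t)}\le\bar M$.

Let $t'<t$ and $\|E\|\le\tau_+$. By (A.7) and (B.1), the coordinates of $W^{(t')}+E$ satisfy
$$a_{r,i}\ge\rho^{(t')}_{y_i,r,i}-4\bar M/C,\qquad b_{r,i}\ge-4\bar M/C,\qquad|h_{j,r,0}|\le2n\bar M.$$
Hence
$$q_i(W^{(t')}+E)/m\ge M_i^{(t')}-8\bar M/C-4n\nu\bar M\ge M_i^{(t')}-\bar M/4.$$
Once $M_i\ge\bar M/2$, every perturbed margin $y_if$ is at least $D\bar M/8$, so $|\ell_i'|\le e^{-D\bar M/8}$. Since $T^*=T_0e^{D\bar M/16}$, the later increments of $M_i$ total at most
$$T^*\cdot\frac{2\eta D}{Bm}e^{-D\bar M/8}=\frac{2D}{B\|\mu\|^2}e^{-D\bar M/16}\le2\sigma_0.$$
Here we used $D/\|\mu\|^2=\sigma_0Cd\sqrt\iota/\beta^2\le\sigma_0d$ and (B.1). The step that crosses $\bar M/2$ adds at most $2\sigma_0$. Therefore $M_i^{(t)}\le\bar M/2+4\sigma_0\le\bar M$. ∎

### B.2 Test Error Analysis

*Proof of Theorem 3.2.* Let $v=v^{(t)}$. All updates lie in the span of the $u_i$, so Lemma A.1 gives
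$$\|v\|\ge\sigma_0\sqrt{md},\qquad \|v-v^{(0)}\|\le3\|v\|.$$
The coefficient of $u_i$ in $v-v^{(0)}$ is at least $mM_i^{(t)}$. By (A.2), $m\sum_iM_i^{(t)}\le5\sqrt n\,\|v\|$. Now (A.2) and (B.5) give
$$\begin{aligned}\beta\langle v,u_0\rangle&\le\beta\Big(3\sigma_0\sqrt{m\iota}+\sum_{j,r}|\gamma^{(t)}_{j,r}|+6\kappa\|v\|\Big)\\&\le\Big(3\beta\sqrt{\iota/d}+160\beta\nu\sqrt n+\frac{192}C+6\beta\kappa\Big)\|v\|.\end{aligned}$$
By (A.1), this is at most $\|v\|/10$. Apply Lemma A.2. ∎

## C Proofs for Minimizers

### C.1 Comparison on One Example

For $a,b\in\mathbb R^m$, let $N(a,b)=\sum_r\sigma(a_r)-\sum_r\sigma(-b_r)$. This is the noise part of (A.4).

**Lemma C.1.** *Let $R>0$, $0<\alpha\le1$ and $m\alpha^2\ge36$. Let $a,b\in[0,\infty)^m$ each have at least $m/2$ entries at most $R$. Put*
$$Q=\alpha^2R^2,\qquad a_r'=\sqrt{a_r^2+Q},\qquad b_r'=\sqrt{b_r^2+Q}.$$
*Let $e',z'\in\mathbb R^m$, where at most $m/8$ entries of $z'$ are below $-R$. Then there are $e,z\in\mathbb R^m$ such that*
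$$\|(e,z)\|\le\|(e',z')\|,\qquad\|(e,z)-(e',z')\|^2\le2mQ,$$
$$N(a-e,b-z)\le N(a'-e',b'-z')-m\alpha^2R/36.$$

*Proof.* Set $e_r=e_r'$ if $e_r'\le a_r$, and $e_r=\sqrt{\max\{a_r^2,e_r'^2-Q\}}$ otherwise. Define the drop in margin and the saving in budget by
$$X_r=\sigma(a_r'-e_r')-\sigma(a_r-e_r),\qquad Y_r=e_r'^2-e_r^2.$$
Then $X_r\ge0$, $0\le Y_r\le Q$ and $(e_r-e_r')^2\le Q$. We also have $2a_r'X_r+Y_r\ge Q$, by three cases:

- If $e_r'\le a_r$, then $X_r=a_r'-a_r\ge Q/(2a_r')$.
- If $a_r<e_r'<a_r'$, then $2a_r'X_r\ge a_r'^2-e_r'^2=Q-Y_r$.
- If $e_r'\ge a_r'$, then $Y_r=Q$.

When $a_r\le R$ we have $2a_r'\le3R$. Therefore
$$3R\sum_rX_r+\sum_rY_r\ge mQ/2.$$
Since $b\le b'$, keeping $z_r=z_r'$ gives a nonnegative drop in each wrong-class term. If $\sum_rY_r<mQ/4$, then $\sum_rX_r\ge mQ/(12R)$, and $z=z'$ works.

Assume now that $\sum_rY_r\ge mQ/4$. At least $3m/8$ indices satisfy both $b_r\le R$ and $z_r'\ge-R$. Suppose at least $m/8$ of them have $z_r'\ge b_r'$. Each of these contributes a drop $b_r'-b_r\ge Q/(3R)$, so $z=z'$ works again.

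Otherwise at least $m/4$ of them have $-R\le z_r'<b_r'\le2R$. Choose $k=\lfloor m\alpha^2/36\rfloor\ge m\alpha^2/72$ of these. Set $z_r=3R$ on them and $z_r=z_r'$ elsewhere. This adds at most $9R^2k\le mQ/4$ to the squared norm, which the saving covers. It adds at most $16R^2k\le mQ$ to the squared displacement. Each chosen term falls from 0 to at most $-2R$, for a total drop of at least $m\alpha^2R/36$. ∎

### C.2 Construction of the Dominating Network

Fix $W$ with $L^{0\text{-}1}(W)<p+0.2$. Consider the following cone and its polar:
$$K=\{w:\langle w,u_0\rangle=0,\ \langle w,u_i\rangle\ge0\text{ for }i\in[n]\},\qquad K^\circ=\Big\{c_0u_0-\sum_{i=1}^nc_iu_i:\ c_0\in\mathbb R,\ c_i\ge0\Big\}.$$
By (A.2),
$$\langle w,u_i\rangle\le2\kappa\|w\|\qquad(w\in K^\circ,\ i\in[n]).\tag{C.1}$$

Moreau's decomposition states that every vector is the sum of its projections onto $K$ and $K^\circ$, and that these projections are orthogonal. Write $jw_{j,r}=\bar w_{j,r}+w^\circ_{j,r}$ accordingly. Let $\bar W$ have filters $j\bar w_{j,r}$ and coordinates $\bar h$, and put $Z^2=\sum_{j,r}\|w^\circ_{j,r}\|^2$. Then $\|\bar W\|^2=\|W\|^2-Z^2$. By (A.4) and (C.1), every $E$ satisfies
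$$q_i(W+E)\le q_i(\bar W+E)+(2\kappa+\nu)\sqrt{2m}\,Z.\tag{C.2}$$

Lemma A.2 gives $\|v(W)\|<10\beta\langle v(W),u_0\rangle\le10\beta\sqrt{2m}\,Z$. Hence $Z>0$ and $\|v(\bar W)\|\le11\beta\sqrt{2m}\,Z$. Define
$$\alpha=\frac1{100\beta},\qquad R_i=\frac2m\sum_{j,r}\bar h_{j,r,i}+\frac{\beta Z}{\sqrt{mn}},\qquad R=(R_1,\dots,R_n).$$
For each $j$ and $i\in[n]$, Markov's inequality shows that at least half of the nonnegative numbers $\bar h_{j,r,i}$ are at most $R_i$. Since $\sum_{j,r}\bar h_{j,r,i}=\langle v(\bar W),u_i\rangle$, we also have
$$\|R\|\le45\beta Z/\sqrt m,\qquad 2m\alpha^2\|R\|^2\le0.41Z^2.\tag{C.3}$$

Obtain $W'$ from $\bar W$ by changing its coordinates to
$$h'_{j,r,0}=0,\qquad h'_{j,r,i}=\sqrt{\bar h_{j,r,i}^2+\alpha^2R_i^2}\quad(i\in[n]).$$
Its filters are orthogonal to $\mu$, so its output is independent of the label. This proves part 1 of Theorem 4.1.

The coordinate vector of each filter moves by at most $\alpha\|R\|$. Also $\sum_{j,r}\|\bar h_{j,r}\|\le\sum_{j,r,i}\bar h_{j,r,i}\le m\sqrt n\|R\|/2$. Applying (A.3) to each filter, and then (A.1) and (C.3), gives
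$$\|W'\|^2-\|\bar W\|^2\le2m\alpha^2\|R\|^2\big(1+2\kappa+\kappa\sqrt n/\alpha\big)<Z^2.$$
This proves part 2.

### C.3 Comparison of Worst-Case Perturbations

Fix $I$ and $\tau$, and let $E'$ maximize $L_I(W'+E)$ over $\|E\|\le\tau$. Projecting each $jE'_{j,r}$ onto $K^\circ$ preserves the signal coordinates. It increases neither the norm nor any noise coordinate. By (A.4), we may therefore assume that $jE'_{j,r}\in K^\circ$ for all $j,r$.

**Lemma C.2.** *For each $i\in I$, the set $J=\{r:b_{r,i}(E')>R_i\}$ has size at most $m/8$.*

*Proof.* Suppose $|J|>m/8$. Then $\tau>0$, and (C.1) gives $R_i\le6\kappa\tau/\sqrt m$. Let $U=W'+E'$. Since $\sum_{j,r}h'_{j,r,i}\le mR_i$, another use of (C.1) gives
$$\sum_{j,r}\sigma(h_{j,r,i}(U))\le9\kappa\sqrt m\,\tau.$$
Put $z=\tau/(100\sqrt{mn})$ and $A=|J|z\ge\sqrt m\,\tau/(800\sqrt n)$. By (A.4) and (A.1),
$$\max\Big\{q_i(U),\ \sum_r\sigma(b_{r,i}(U))\Big\}\le9(\kappa+\nu)\sqrt m\,\tau\le A/100.\tag{C.4}$$

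Form $E''$ by subtracting $zu_i$ from $jE'_{j,r}$, for $j=-y_i$ and each $r\in J$. This lowers $b_{r,i}$ by $z$, so it lowers the corresponding term of (A.4) by at least $z-\sigma(b_{r,i}(U))$. Every other coordinate of these filters moves by at most $\kappa_0z$.

By (C.4), $q_i$ falls by at least $0.98A$, starting from a value at most $0.01A$. Since $|\ell'|\ge1/2$ on the negative axis, the loss of example $i$ rises by at least $0.24DA/m$. Each other $q_k$ moves by at most $2\kappa_0A$. The other losses therefore change by at most $4n\kappa_0DA/m\le0.01DA/m$ in total.

Because $b_{r,i}(E')>0$ on $J$, we have $\|E''\|^2\le\tau^2+Az$. Projecting $E''$ onto the ball of radius $\tau$ moves it by at most $Az/(2\tau)=A/(200\sqrt{mn})$. By (A.5), this changes the summed loss by at most $0.03DA/m$. The resulting perturbation is feasible and has a larger loss than $E'$, a contradiction. ∎

*Proof of part 3 of Theorem 4.1.* For each $i\in I$, apply Lemma C.1 with $R_i$, with the coordinates $a_{\cdot,i}$ and $b_{\cdot,i}$ of $\bar W$, and with
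$$e'=-a_{\cdot,i}(E'),\qquad z'=-b_{\cdot,i}(E').$$
Its hypotheses hold by Lemma C.2 and $m\ge C\beta^2$. Change these coordinates of $E'$ to $-e$ and $-z$, and call the result $\tilde E$. The signal coordinates of $\bar W+\tilde E$ and $W'+E'$ agree, so
$$q_i(\bar W+\tilde E)\le q_i(W'+E')-m\alpha^2R_i/36\qquad(i\in I).\tag{C.5}$$

Lemma C.1 and (C.3) give $\|h(\tilde E)\|\le\|h(E')\|\le\sqrt2\tau$ and $\|h(\tilde E)-h(E')\|\le Z/\sqrt2$. By (A.3), $\|\tilde E\|^2\le\tau^2+4\kappa Z\tau$. The projection $E$ of $\tilde E$ onto the ball of radius $\tau$ therefore satisfies $\|E-\tilde E\|\le2\kappa Z$.

Combine (C.2), (A.5) and (C.5), and use $R_i\ge\beta Z/\sqrt{mn}$. For every $i\in I$,
$$q_i(W+E)-q_i(W'+E')\le\sqrt m\,Z\Big(7(\kappa+\nu)-\frac1{360000\,\beta\sqrt n}\Big)<0,$$
where the last step is (A.1). Since $\ell$ is strictly decreasing,
$$\Phi_{I,\tau}(W)\ge L_I(W+E)>L_I(W'+E')=\Phi_{I,\tau}(W').\qquad∎$$

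## D Proofs for SAM

In this appendix $t\le T_0$ if $\lambda=0$. If $\lambda=\|\mu\|^2/m$, then $t$ is arbitrary and $\eta\lambda=1/T_0$.

Let $\Delta=\eta\|\mu\|/m=1/(T_0\|\mu\|)$. The gradient changes $\gamma_{j,r}$ by at most $\Delta$ per step, so $|\gamma^{(t)}_{j,r}|\le1/\|\mu\|$ in both cases. Put $\zeta=\tau_++3\sigma_0\sqrt\iota$. Condition 3.1 gives
$$T_0\ge C^2H,\qquad2H\Delta\le\sigma_0/100,\qquad\|\mu\|\zeta\le1/C.\tag{D.1}$$
In particular, $\gamma_{j,r}$ moves by at most $\sigma_0/100$ within an epoch.

### D.1 Noise Memorization Prevention

**Lemma D.1.** *At all these times:*

1. *$\rho^{(t)}_{j,r,i}\le5\sigma_0\sqrt\iota$.*
2. *The error in (A.7) is at most $\sigma_0/100$.*
3. *$|\ell_i'|\in[1/5,1]$ for $i\in I_t$, both at $W^{(t)}$ and at $W^{(t)}+\hat E$.*

*Proof.* Item 1 holds at time 0. Assume it at time $t$. The error in (A.7) is at most
$$\kappa_0\Big(\frac1{\|\mu\|}+5n\sigma_0\sqrt\iota\Big)=\sigma_0\Big(\frac{4C\iota}\beta+\frac{20n\iota}{\sqrt d}\Big)\le\frac{\sigma_0}{100}.$$
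This is item 2, and it implies $a_{r,i}^{(t)}\le8\sigma_0\sqrt\iota$.

Let $\hat g=\nabla L_{I_t}(W^{(t)})$ have coefficients $\hat c$, and write $\hat E=\theta\hat g$. By (A.2) and (A.1),
$$|h_{j,r,i}(\hat E)+\theta\hat c_{j,r,i}|\le\sigma_0/100\qquad(0\le i\le n).\tag{D.2}$$
So the perturbation raises no noise coordinate by more than $\sigma_0/100$. At both points,
$$y_if\le1+\|\mu\|\zeta+18D\sigma_0\sqrt\iota\le1.1,$$
which gives item 3. It follows that $\hat\omega_i\in[D/(10Bm),\,2D/(Bm)]$ and, by (A.2), that $\|\hat g\|\le5D/\sqrt{Bm}$.

Let $i\in I_t$. If $a^{(t)}_{r,i}\ge0$, then
$$\theta\hat c_{y_i,r,i}\ge\frac{\tau}{50\sqrt{Bm}}\ge\frac{C\sigma_0\sqrt\iota}{50}.$$
By (D.2), the perturbed activation is negative and its gate is 0. If $b^{(t)}_{r,i}>\sigma_0/100$, then $\hat c_{-y_i,r,i}=0$, and (D.2) shows that this gate stays 0 after the perturbation.

Thus $\rho_{j,r,i}$ can increase only when $h^{(t)}_{j,r,i}\le\sigma_0/100$. In that case (A.7) gives $\rho^{(t)}_{j,r,i}\le3\sigma_0\sqrt\iota$, and the step adds at most $2\sigma_0$. This proves item 1 at time $t+1$. ∎

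### D.2 Signal Growth

**Lemma D.2.** *Every filter satisfies $h^{(t)}_{j,r,0}\ge-2\zeta$. If $r\in\mathcal T_j$ and $t\ge T_0/2$, then $\|\mu\|h^{(t)}_{j,r,0}\ge0.02$.*

*Proof.* Fix a filter. Suppose its perturbed signal coordinate keeps one strict sign throughout an epoch. Its signal gate is then open exactly on the examples of one true class. By Lemmas A.1 and D.1, and since $(1-\eta\lambda)^H\ge0.9$,
$$\gamma^{\rm end}\ge(1-\eta\lambda)^H\gamma^{\rm start}+\frac\Delta B\Big(\frac{0.9\cdot0.4n}5-0.01n\Big)\ge(1-\eta\lambda)^H\gamma^{\rm start}+0.06H\Delta.\tag{D.3}$$

If $\gamma^{\rm start}<-\zeta$, the perturbed coordinate is negative throughout the epoch, so (D.3) gives $\gamma^{\rm end}\ge\gamma^{\rm start}$. By (D.1), $\gamma\ge-\zeta-\sigma_0/50$ at all times. The first claim follows from (A.7).

Now let $r\in\mathcal T_j$. We show by induction that after $k$ complete epochs,
$$\|\mu\|\gamma_{j,r}\ge0.06\big(1-(1-H/T_0)^k\big).\tag{D.4}$$
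This holds for $k=0$. By (D.3) and $(1-\eta\lambda)^H\ge1-H/T_0$, it suffices to check that the perturbed signal coordinate is positive at each time $t$ of the next epoch.

*Case $t\le T_0$.* Here $\pi_t\ge1/3$, so $h^{(t)}_{j,r,0}\ge\sigma_0/3-\sigma_0/50$. Also $a^{(t)}_{r',i}>0$ for every $r'\in\mathcal S_i$, which gives $\|\hat g\|\ge D/(40\sqrt{Bm})$ by (A.2). Therefore
$$\theta|\hat c_{j,r,0}|\le40\tau_+\beta\sqrt{B/(md)}\le\sigma_0/100.$$
By (D.2), the perturbed coordinate is positive.

*Case $t\ge T_0/2$.* Here $kH\ge0.49T_0$, so (D.4) gives
$$\|\mu\|h^{(t)}_{j,r,0}\ge0.06(1-e^{-0.49})-\|\mu\|\sigma_0/50\ge0.02>\|\mu\|\tau.$$
The perturbed coordinate is again positive. This completes the induction and also proves the second claim. ∎

### D.3 Test Error Analysis

*Proof of Theorem 5.1.* Let $t\ge T_0/2$ and $W=W^{(t)}$. By Lemma D.2, for either value of $\hat y$,
$$\hat y\,\phi_W(\hat y\mu)=\frac{\|\mu\|}m\sum_r\big[\sigma(h_{\hat y,r,0})-\sigma(-h_{-\hat y,r,0})\big]\ge\frac{0.02}8-\frac2C\ge0.002.$$
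By Lemma D.1, every filter satisfies
$$s\|w_{j,r}\|\le2D\sigma_0+1/\beta+5ns\sigma_0\sqrt\iota\le\frac3{C\sqrt\iota}.$$
Since $|\phi_W(\xi)|\le\max_{j,r}|\langle w_{j,r},\xi\rangle|$, a Gaussian tail bound and a union bound give
$$\mathbb P(\hat yf(W,x)\le0)\le4m\exp\big(-(0.002C)^2\iota/18\big)\le\epsilon.$$
Hence $L^{0\text{-}1}(W)\le p+\epsilon$. ∎
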